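# Sharp Gaussian thresholds for weighted $\ell_r-\ell_1$ minimization with arbitrary weights at sublinear sparsity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The penalty $\|z\|_r^r-\alpha\|z\|_1^r$ has been studied for weights $0\le\alpha\le1$. We ask how many measurements the subtracted term saves, and which weight saves the most. We consider global minimizers, a fixed $0<r<1$, Gaussian measurements and a given $s$-sparse signal in $\mathbb R^n$, with $s\to\infty$ and $n/s\to\infty$. On the scale of $s\log(n/s)$ measurements, we obtain a sharp deterministic recovery criterion for every signal and every $\alpha\ge0$. Weights in $[0,1]$ save nothing to leading order, and the relevant scale is $\alpha\asymp s^{1-r}$. For signals whose nonzero entries have equal magnitude, we compute the threshold for $0\le\alpha\le s^{1-r}$ and find a weight that is optimal among all $\alpha\ge0$. For these signals it saves a constant fraction of the measurements needed by $\ell_r$ minimization, and it needs less than a quarter of those needed by $\ell_1$ minimization.

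**Key words.** Compressed sensing; Weighted $\ell_r-\ell_1$ minimization; Optimal weight; Phase transition; Gaussian matrices

## 1 Introduction

Compressed sensing seeks to reconstruct a vector $x\in\mathbb R^n$ with at most $s$ nonzero entries from
$$y=Ax+e,\tag{1.1}$$
where $A\in\mathbb R^{m\times n}$, $m\ll n$ and $\|e\|_2\le\epsilon$. For Gaussian $A$ and a given very sparse signal, $\ell_1$ minimization needs about $2s\log(n/s)$ measurements [7].

Zhou and Yu [2] proposed the weighted $\ell_r-\ell_1$ model
$$\min_z\ F_\alpha(z):=\|z\|_r^r-\alpha\|z\|_1^r\quad\text{subject to}\quad\|Az-y\|_2\le\epsilon,\tag{1.2}$$
with $0\le\alpha\le1$, and reported good numerical performance. Sufficient conditions for recovery are known in terms of restricted isometry constants [2, 3], null space properties [4] and coherence [5]. Huang and Zhang [1] gave the condition $\delta_s+\nu(s)\theta_{s,s}<1$ on the restricted isometry and orthogonality constants. Their factor $\nu(s)$ increases with $\alpha$, so their guarantee is best when nothing is subtracted. This suggests a question: *how many measurements does the subtracted term save, and what is the best weight if $\alpha>1$ is allowed?*

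The available results do not decide this. Tran and Webster [6] compare symmetric concave penalties with $\ell_1$, but for $\alpha>1$ the function $F_\alpha$ is neither concave on the positive orthant nor bounded below. For $\alpha=0$ and Gaussian $A$, there are sufficient bounds [8, 10], sharp thresholds as $m/n\to1$ [9], and replica predictions [11]. The recent sample bounds for ratios of norms [13] are also only sufficient. We answer the question in the following setting.

**Definition 1.1.** Throughout, $r\in(0,1)$ is fixed, $A$ has independent $N(0,1/m)$ entries, $s\to\infty$, $L:=\log(n/s)\to\infty$, and $m\asymp sL$. The signal and the weight are deterministic and may vary with $n$. "Whp" means with probability tending to one.

The model (1.2) *succeeds* if there is a constant $D$ such that whp, for all $\epsilon\ge0$ and $\|e\|_2\le\epsilon$, minimizers $\hat x$ exist and all satisfy $\|\hat x-x\|_2\le D\epsilon$. It *fails* if whp some $z$ satisfies $Az=Ax$ and $F_\alpha(z)<F_\alpha(x)$.

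The main step is to find the exact trade-off among $\|h_{S^c}\|_r$, $\|h_{S^c}\|_1$ and $\|h_S\|_2$ for $h\in\ker A$, by solving a control problem. Several tools are borrowed. Greedy approximation with decaying coefficients comes from sparse regression codes [14], which have also been analyzed by second moments [15]. First moment bounds on all initial segments come from generalized random energy models [16]. Boosting a weak second moment bound by concentration is Frieze's idea [17].

Section 2 contains the lemmas. Section 3 states the results, Section 4 proves them, and Section 5 concludes.

## 2 Preliminaries

The vector $h_S$ agrees with $h$ on $S$ and vanishes elsewhere, and $A_j$ is the $j$th column of $A$.

We first define the constants in the answer. For a parameter $0\le v<2-r$, put
$$\beta=2-2r,\quad b=2-r-v,\quad\gamma=v-r,\quad p(t)=(2-r)t^{r-1}-v,\quad c(t)=tp(t).\tag{2.3}$$
The function $c$ is strictly concave, with $c(0+)=0$, $c(1)=b$ and $c'(1)=v_1-v$, where $v_1:=r(2-r)$. For $\lambda>0$ let $g_\lambda(t)=\beta t^{r-2}-p(t)^2/\lambda$. Then
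$$g_b(1)=\gamma,\qquad g_\lambda'(t)=\beta(2-r)t^{r-3}\big(c(t)/\lambda-1\big).\tag{2.4}$$

If $v\le v_1$, set $d=1$. If $v>v_1$, then on $(0,1)$ the function $g_b$ falls from $+\infty$ and then rises to $\gamma$. In that case let $d$ be the unique root of $g_b(d)=\gamma$ in $(0,1)$; it satisfies $c(d)<b$. In both cases $c$ increases on $(0,d]$. Define $0<\sigma_0\le\beta\le\sigma_1$ and $\ell$ by
$$\sigma_1=\beta d^{r-2},\qquad\log\sigma_0+\frac\beta{\sigma_0}=\log\sigma_1+\frac\beta{\sigma_1},\qquad\ell=b\Big(\frac1{\sigma_0}-\frac1{\sigma_1}\Big).\tag{2.5}$$

These quantities are continuous in $v$, since $g_b-\gamma$ is positive on $(0,d)$ and negative on $(d,1)$. For $v\le v_1$ we have $\ell=0$ and $\sigma_0=\beta>\gamma$. As $v\uparrow2-r$, we have $d\to0$, $\sigma_0\to0$ and $\gamma\to\beta$. Hence there is a smallest $\bar v\in(v_1,2-r)$ at which $\sigma_0=\gamma$. For $v\in[0,\bar v]$ set
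$$\begin{aligned}\theta_v&=\sqrt{b(\sigma_0-\gamma)},&P_v&=\ell+\frac{2-r}\beta\Big(\frac{2-r}r d^r-vd\Big),\\R_v&=\theta_v/\sigma_0,&Q_v&=\ell+\frac{(2-r)^2d-vd^{2-r}}\beta.\end{aligned}\tag{2.6}$$
Finally, for $q,\rho\ge0$, let
$$\Phi(q,\rho)=\max_{0\le v\le\bar v}P_v^{1-r}\Big(\frac{vq+\theta_v\rho}r\Big)^r.\tag{2.7}$$
This function is continuous, nondecreasing in each variable, homogeneous of degree $r$, and positive off the origin.

The constants come from functions $w,\xi,R,\pi$ of $t\ge0$, which we call the *$v$-extremal*. Later, $w$ will be the coefficient profile of a null vector, $R$ a residual norm and $\xi$ a correlation. The function $\pi$ is a multiplier.

- On the *block* $0\le t<\ell$, put $\sigma=(1/\sigma_0-t/b)^{-1}$ and
$$w=1,\qquad\pi=\sqrt{b(\sigma-\gamma)},\qquad R=\pi/\sigma,\qquad\xi=\pi/b.$$
- On the *tail* $t\ge\ell$, put $w(\ell)=d$ and
$$w'=-\frac{\beta w^r}{(2-r)p(w)},\qquad\pi=p(w),\qquad R=\frac{w^{2-r}p(w)}\beta,\qquad\xi=1.$$

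**Lemma 2.1.** *On the $v$-extremal, $R$ and $\pi$ are continuous, and $\pi$ increases from $\theta_v$. The function $R$ starts at $R_v$, increases strictly on a possibly empty interval, and then decreases strictly to $0$. Moreover,*
$$(R^2)'=w^2-2w\xi R,\quad\int_0^t(\xi^2-1)\le0,\quad\int_0^\infty w^r=P_v,\quad\int_0^\infty w=Q_v,\tag{2.8}$$
$$rP_v=vQ_v+\theta_vR_v,\qquad R_v\le Q_v.\tag{2.9}$$

*Proof.* Continuity at $\ell$ is the equation $g_b(d)=\gamma$. On the block,
$$(R^2)'=2\gamma/\sigma-1=1-2\xi R,$$
and this decreases with $t$. On the tail,
$$R'=-(w^r-vw)/p(w)=w^2/(2R)-w.$$
This is negative, since $c'(w)\ge0$ gives $vw^{1-r}\le v_1<1$.

On the block, $\xi$ increases and $(\xi^2-1)\,dt=(\sigma-\beta)\sigma^{-2}d\sigma$ has total integral zero by (2.5). Changing variables from $t$ to $w$ on the tail gives $P_v$ and $Q_v$. This proves (2.8).

On both pieces $(\pi R)'=vw-rw^r$, and $\pi R\to0$ at infinity. Integration gives the identity in (2.9). Finally, $R_v\le\int w\xi\le\frac12\int w(1+\xi^2)=Q_v$. □

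The next lemma shows that these paths are optimal.

**Lemma 2.2.** *Let $w>0$ and $\xi\ge0$ be bounded and measurable on $[0,T]$, and let $R>0$ be Lipschitz with*
$$(R^2)'\ge w^2-2w\xi R\quad\text{a.e.}\tag{2.10}$$
*Suppose that $\xi\le1$ on $[0,t_0)$, that $w$ is nonincreasing on $[t_0,T]$, and that $\int_{t_0}^t(\xi^2-1)\le\zeta$ for $t_0\le t\le T$. Then, with $B_r$ depending only on $r$,*
$$\Phi\Big(\int_0^Tw,\ R(0)\Big)\le\int_0^Tw^r+B_r\big[R(T)^r+\zeta w(t_0)^r+\zeta w(t_0)R(0)^{r-1}\big].\tag{2.11}$$

*Proof.* Fix $v$. Let $\Lambda(w)=w\,p(\min\{w,d\})$, replaced by its minimum with $b$ when $v>v_1$. This function is positive and nondecreasing. We claim that every pair $(R,\pi)$ on the $v$-extremal with $R>0$ satisfies
$$\pi\Big(\xi w-\frac{w^2}{2R}\Big)\le w^r-vw+\frac{\Lambda(w)}2(\xi^2-1)\quad\text{for all }w>0,\ \xi\in\mathbb R.\tag{2.12}$$
Write $\lambda=\Lambda(w)$. The worst $\xi$ is $\pi w/\lambda$, so the claim is equivalent to
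$$\frac\pi R-\frac{\pi^2}\lambda\ge J_\lambda(w):=\frac{\lambda-2w^r+2vw}{w^2}.$$

On the block, the left side is $\gamma-\pi^2(1/\lambda-1/b)$, which is smallest at the junction with the tail. On the tail it is $g_\lambda(t)$ for some $t\in(0,d]$. By (2.4), this is smallest at $t=\min\{w,d\}$. For this $t$, if $\lambda=wp(t)$, then
$$g_\lambda(t)-J_\lambda(w)=\frac2w\big[w^{r-1}-(2-r)t^{r-1}+(1-r)t^{r-2}w\big]\ge0$$
by convexity of $w^{r-1}$.

The remaining case is $v>v_1$, $\lambda=b$ and $w\ge w_2:=b/p(d)$. The case just treated gives $J_b(w_2)\le g_b(d)=\gamma$. Since $J_b'(w)=2(c(w)-b)/w^3$, the only local maximum of $J_b$ is $J_b(1)=\gamma$. Hence $J_b\le\gamma$ on $[w_2,\infty)$. This proves (2.12). Equality holds when $w$ and $\xi$ are the extremal's own values.

Let $M$ be the maximum of $R$ on the extremal. Express $\pi$ as a function $\pi_+(R)$ along the descent and $\pi_-(R)$ along the ascent, and put $\pi_-=\theta_v$ on $(0,R_v]$. Decreasing $R$ decreases the left side of (2.12). So (2.12) holds for both pairs $(R,\pi_\pm(R))$ whenever $0<R\le M$. Set
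$$V(R)=\int_0^R\pi_+,\qquad W(R)=\int_{R_v}^R\pi_-\ \ge\ \theta_v(R-R_v).$$
Integrating the equality case of (2.12) along the extremal gives $V(M)-W(M)=P_v-vQ_v$.

Now take the given path, and suppose first that $\max R=M$. By (2.10), $-R'\le\xi w-w^2/(2R)$. Integrate (2.12), using $\pi_-$ until the maximum is reached and $\pi_+$ afterwards. Integration by parts gives $\int\Lambda(w)(\xi^2-1)\le\zeta\Lambda(w(t_0))$. Therefore
$$\begin{aligned}\int(w^r-vw)+\frac\zeta2\Lambda(w(t_0))+V(R(T))&\ge W(R(0))-W(M)+V(M)\\&\ge(1-r)P_v+\theta_vR(0),\end{aligned}$$
where the last step uses (2.9).

In general, apply this to $(w/\mu,\xi,R/\mu)$ with $\mu=\max R/M\ge R(0)/M$. Uniformly in $v$, the number $M$ is bounded, $V(R)=O(R^r)$ and $\Lambda(w)=O(w^r+w)$. Thus the right side of (2.11) is at least
$$(1-r)P_v\mu^r+\mu^{r-1}\Big(v\int w+\theta_vR(0)\Big)\ge P_v^{1-r}\Big(\frac{v\int w+\theta_vR(0)}r\Big)^r,$$
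by the weighted arithmetic–geometric mean inequality. Maximize over $v$. □

**Lemma 2.3.** *We have $\Phi(Q_v,R_v)=P_v$ for all $v\in[0,\bar v]$. For each $(q,\rho)\ne(0,0)$ there are $\mu>0$ and $v$ such that $\mu Q_v\ge q$, $\mu R_v=\rho$ and $\Phi(q,\rho)=\mu^rP_v$.*

*Proof.* By (2.9), $\Phi(Q_v,R_v)\ge P_v$. For $v<\bar v$, the reverse inequality is Lemma 2.2 on the extremal, with $\zeta=0$ and $T\to\infty$. Continuity covers $\bar v$.

The ratio $R_v/Q_v$ takes every value in $[0,R_0/Q_0]$, which settles the second claim when $\rho/q$ is in this range. Otherwise take $v=0$ and $\mu=\rho/R_0$. The term $v=0$ of (2.7) equals $\mu^rP_0$, while $\Phi(q,\rho)\le\Phi(\mu Q_0,\mu R_0)=\mu^rP_0$. □

We also need some standard facts. For a version of part (iii), see [19].

**Lemma 2.4.** *Let $K=m/(2L)$ and $k_0=\lfloor K/20\rfloor$. Fix index sets $S,U$ with $|S|\le s$ and $|U|\ge n/4$. The following hold whp.*

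(i) *$\|A_j\|_2=1+o(1)$ uniformly in $j$, and $\|Au\|_2=(1+o(1))\|u\|_2$ uniformly over $u$ supported on $S$.*

(ii) *$\frac12\|f\|_2\le\|Af\|_2\le2\|f\|_2$ whenever $f_{S^c}$ is $k_0$-sparse. For all $f$, $\|Af\|_2\le2\|f\|_2+2\|f\|_1/\sqrt{k_0}$.*

(iii) *Every $y$ equals $Af$ for some $f$ supported on $U$ with $\|f\|_1=O(\sqrt K\|y\|_2)$ and $\|f\|_r^r=O(K^{1-r/2}\|y\|_2^r)$.*

*Proof.* For $k<m$, the singular values of a given $m\times k$ submatrix lie within $\sqrt{k/m}+t$ of $1$, except with probability $2e^{-mt^2/2}$ [18, Theorem 9.26]. Since $s+\log n=o(m)$, this gives (i). Taking $t=1/4$ and using $\binom nk\le e^{kL+s}$ gives the first part of (ii). The second part follows by splitting $f$ into blocks of $k_0$ entries in decreasing order of magnitude.

The $\ell_1$ quotient property [18, Theorem 11.19] states that, for $N\ge2m$ such columns, whp every $y$ has a representation of $\ell_1$ norm $O(\sqrt{m/\log(eN/m)}\,\|y\|_2)$. Here this is $O(\sqrt K\|y\|_2)$. Sample $k$ signed columns independently, with probabilities proportional to the absolute coefficients (Maurey's method). For a suitable $k=O(K)$, this gives a $k$-sparse $f'$ with no larger $\ell_1$ norm and $\|y-Af'\|_2\le\|y\|_2/2$. Since $\|f'\|_r^r\le k^{1-r}\|f'\|_1^r$, iterating on the residual proves (iii). □

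## 3 Main results

Below, $\eta\in(0,1)$ is fixed and $K\asymp s$. The first theorem describes the null space.

**Theorem 3.1.** *Fix $S$ with $|S|\le s$.*

(a) *If $m\ge(2+\eta)KL$, there is a constant $c_0>0$ such that whp every $h\ne0$ with $\|Ah\|_2\le c_0\|h\|_2$ satisfies*
$$\|h_{S^c}\|_r^r>K^{1-r}\,\Phi\big(\|h_{S^c}\|_1,\sqrt K\|h_S\|_2\big).\tag{3.13}$$

(b) *Let $m=2KL$, fix $v\in[0,\bar v]$, and let $u$ be a deterministic vector supported on $S$ with $\|u\|_2/\sqrt K\to R_v$. There are random $h\in\ker A$ with $h_S=u$ such that $\|h_{S^c}\|_r^r/K\to P_v$ and $\|h_{S^c}\|_1/K\to Q_v$ in probability.*

This gives a sharp criterion for all signals and weights.

**Theorem 3.2.** *Let $x$ be $s$-sparse with support $S$, and let $\alpha\ge0$. Consider the condition*
$$\|x+u\|_r^r+K^{1-r}\Phi(q,\sqrt K\|u\|_2)-\alpha(\|x+u\|_1+q)^r\ge F_\alpha(x)\tag{3.14}$$
*for all $q\ge0$ and all $u$ supported on $S$.*

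(a) *If it holds and $m\ge(2+\eta)KL$, then (1.2) succeeds.*

(b) *If it is violated and $m\le(2-\eta)KL$, then (1.2) fails.*

Call $x$ *flat* if it has exactly $s$ nonzero entries, all of equal magnitude. For $a\in[0,1]$, let $\kappa(a)$ be the unique $\kappa>0$ with
$$\max_{0\le v\le\bar v}\frac{a\kappa^{r-1}Q_v^r+(1-a)\kappa^{r/2-1}R_v^r}{P_v}=1.\tag{3.15}$$
The left side is continuous and strictly decreasing in $\kappa$, so $\kappa(a)$ is continuous. Define also $\kappa_v>0$ and $a_v\in[0,1]$ by
$$v(\kappa_vQ_v)^{1-r}+\theta_vR_v^{1-r}\kappa_v^{1-r/2}=r,\qquad a_v=\frac vr(\kappa_vQ_v)^{1-r}.\tag{3.16}$$

**Theorem 3.3.** *Let $x$ be flat.*

(a) *Let $\alpha=as^{1-r}$ with $a\in[0,1]$. Then (1.2) succeeds if $m\ge(2+\eta)\kappa(a)sL$, and fails if $m\le(2-\eta)\kappa(a)sL$. The graph of $\kappa$ is the curve $(a_v,\kappa_v)$, $0\le v\le\bar v$.*

(b) *The equation $\kappa_vQ_v^2=R_v^2$ has a root $v_*\in(0,\bar v)$. With $a_*=a_{v_*}\in(0,1)$,*
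$$\kappa_*:=\kappa(a_*)=\min_{0\le a\le1}\kappa(a)<\min\{\kappa(0),\,1/4\}.$$

(c) *The weight $a_*s^{1-r}$ is optimal among all weights, even those chosen after seeing $A$ and $x$. If $m\le(2-\eta)\kappa_*sL$, then whp there is no $\alpha\ge0$ for which $x$ solves the noiseless problem (1.2).*

**Remark 3.4.** The weight changes the difference between the two sides of (3.14) by at most $\alpha(\sqrt s\|u\|_2+q)^r$. If $\alpha=o(s^{1-r})$, this is $o(1)$ times the term containing $\Phi$, and it is absorbed by changing $K$ by a factor $1+o(1)$. Thus, for every signal, all weights in $[0,1]$ have the same threshold on the scale $sL$ as $\alpha=0$.

**Remark 3.5.** At the endpoint $a=0$, (3.16) gives
$$\kappa(0)=\Big[\frac r{2-r}\Big(\frac{2-2r}{2-r}\Big)^{1-r}\Big]^{2/(2-r)}.$$
This tends to the $\ell_1$ value $1$ as $r\to1$, whereas $\kappa_*<1/4$ for every $r$. For $r=1/2$, numerical evaluation gives $\kappa(0)\approx0.176$, $\kappa(1)\approx0.151$, $a_*\approx0.85$ and $\kappa_*\approx0.140$. Here $v_*\approx0.818>v_1$, so the extremal that determines the optimal weight has a nonempty block.

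**Remark 3.6.** By Lemma 2.3, $\Phi(1,0)=P_{\bar v}/Q_{\bar v}^r=\kappa(1)^{r-1}$. Theorem 3.1 with $S=\emptyset$ and $v=\bar v$ therefore gives, in probability,
$$\min_{0\ne h\in\ker A}\frac{\|h\|_r^r}{\|h\|_1^r}=(1+o(1))\Big(\frac m{2\kappa(1)L}\Big)^{1-r}.\tag{3.17}$$
For weights above this minimum, (1.2) is unbounded below along a line $x+th$. Formula (3.17) also gives the exact constant for the $\ell_1$ radius of a random section of the $\ell_r$ ball in this regime. Its order is known from the theory of Gelfand widths [12].

**Remark 3.7.** The saving depends on the signal. Let $x$ have $s-1$ unit entries and one entry $H$ with $\alpha H^{r-1}\to0$. Let $u$ cancel the unit entries, and take $q=0$. The weight then contributes $o(s)$ to the difference in (3.14), so the condition is violated for $K\le(1-\eta)\kappa(0)s$.

## 4 Proofs

**Proof of Theorem 3.1(a).** Increasing $K$ by a factor $1+\eta/2$ increases the right side of (3.13) by at least the factor $(1+\eta/2)^{1-r}$. So we may take $K=m/(2L)$ and prove (3.13) up to a factor arbitrarily close to $1$.

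*Step 1: rounding.* Assume the events of Lemma 2.4, and let $c_0\le1/4$. Then $h_{S^c}\ne0$, and we normalize $\|h_{S^c}\|_r^r=K$. Let $f$ be $h_{S^c}$ with its $k_0$ largest entries removed. Then $\|f\|_\infty=O(1)$, so $\|f\|_1$ and $\|f\|_2^2$ are $O(K)$. From $\|h-f\|_2\le2c_0\|h\|_2+2\|Af\|_2$ we obtain
$$\|h\|_2\le B\sqrt K,\qquad\|h\|_1\le BK,$$
with a constant $B$ independent of $c_0$.

Fix small $\iota,\zeta,\delta>0$. Round the entries of $h$ toward zero to multiples of $\iota$, and call the result $\tilde h$. Then
$$\|h-\tilde h\|_1\le\iota^{1-r}K+\iota s,\qquad\|h-\tilde h\|_2^2\le\iota\|h-\tilde h\|_1.$$
Hence $\|A\tilde h\|_2=O(c_0+\iota^{1-r})\sqrt K$.

*Step 2: correlations.* For any $\tilde h\in(\iota\mathbb Z)^n$ with $\|\tilde h\|_1\le BK$, list its nonzero positions outside $S$ as $j_1,\dots,j_k$. Order them by decreasing magnitude, breaking ties by index. Put
$$w_i=|\tilde h_{j_i}|,\quad y_0=A\tilde h_S,\quad y_i=y_{i-1}+\tilde h_{j_i}A_{j_i},\quad\xi_i=\sqrt K|\langle A_{j_i},\hat y_{i-1}\rangle|.$$
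Here $\hat y=y/\|y\|_2$, or a fixed unit vector if $y=0$.

For fixed $\tilde h$, each $A_{j_i}$ is independent of the columns used before it. So $2L\sum_{i\le k}\xi_i^2$ has the $\chi_k^2$ law, and Chernoff's bound gives
$$\mathbb P\Big(\sum_{i\le k}\xi_i^2>k+\zeta K\Big)\le L^{k/2}e^{-(L-1)(k+\zeta K)}.$$
We have $k\le BK/\iota$, and there are at most $\binom nk e^{O(K)}\le e^{kL+O(K)}$ vectors with a given $k$. The union bound is $e^{-\zeta KL+O(K\log L)}\to0$. Truncations of $\tilde h$ belong to the same family. Thus whp, for all these vectors,
$$\sum_{j\le i}\xi_j^2\le i+\zeta K\qquad(i\le k).\tag{4.18}$$

*Step 3: interpolation.* Let $\omega=\max\{1,\max_j\|A_j\|_2^2\}$, and put
$$b_i=\tilde h_{j_i}\langle A_{j_i},\hat y_{i-1}\rangle,\qquad E_i=\sum_{l\le i}\big[b_l^2+w_l^2(\omega-\|A_{j_l}\|_2^2)\big].$$
At time $t=(i-1+\lambda)/K$, $0\le\lambda<1$, set $w(t)=w_i$, $\xi(t)=\xi_i$ and
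$$KR(t)^2=(\|y_{i-1}\|_2+\lambda b_i)^2+\lambda\omega w_i^2+E_{i-1}+\delta^2K.$$
Then $R\ge\delta$ extends continuously to $[0,T]$, where $T=k/K$, and $KR(i/K)^2=\|y_i\|_2^2+E_i+\delta^2K$. It satisfies (2.10), since $|b_i|=w_i\xi_i/\sqrt K$.

Summation by parts in (4.18) gives $\sum w_i^2\xi_i^2\le\sum w_i^2+\zeta Kw_1^2$. Hence $E_k/K\le B^2\zeta+o(1)$, and
$$R(T)=O(\delta+\sqrt\zeta+c_0+\iota^{1-r})+o(1),\qquad R(0)\ge\|h_S\|_2/\sqrt K-O(\iota)-o(1).$$

Discard the times before $\min\{\zeta,T\}$. By Cauchy–Schwarz and $R'\ge-w\xi$, this lowers $\int w$ and the initial value of $R$ by at most $B\sqrt{2\zeta}$. If nothing remains, both $\|h_{S^c}\|_1/K$ and $\|h_S\|_2/\sqrt K$ are small, and we are done.

Otherwise $w(\zeta)\le B/\sqrt\zeta$, and Lemma 2.2 applies to the remaining path with slack $2\zeta$. Its right side is at most
$$1+O\big(R(T)^r+\sqrt\zeta\,\delta^{r-1}\big).$$
Choose $\delta$ small, and then $\zeta,\iota,c_0$. Since $\Phi$ is monotone and uniformly continuous on bounded sets, $\Phi(\|h_{S^c}\|_1/K,\|h_S\|_2/\sqrt K)$ exceeds $1$ by as little as we wish. □

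**Proof of Theorem 3.1(b).** Condition on the columns in $S$ and put $y=-Au$, so that $\|y\|_2/\sqrt K\to R_v$. Split the other columns into three nearly equal parts. We use them in turn to represent $y$, following the $v$-extremal $(w,\xi,R)$.

*Step 1: the block.* Skip this step if $\ell=0$. With $\tau=\sigma_0/\sigma_1$, equations (2.5) and (2.6) give
$$\tau^2R_v^2+\ell\tau=R(\ell)^2,\qquad\frac{(1-\tau)^2R_v^2}\ell+\tau-1-\log\tau=\ell.\tag{4.19}$$
From the first part, form $k=\lfloor\ell K\rfloor$ groups of $N$ columns, with $\log N=L+O(1)$. A selection $J$ takes one column from each group. Let $X_J$ be the sum of these columns divided by $\sqrt k$. We claim that, in probability,
$$Y:=\min_J\|y-\sqrt kX_J\|_2/\sqrt K\le R(\ell)+o(1).$$

Put $\bar y=(1-\tau)y/\sqrt k$. Let $\mathbb Q_J$ be the law under which $X_J\sim N(\bar y,\tau I_m/m)$, with the conditional law of the columns given $X_J$ unchanged. Let $D_J=d\mathbb Q_J/d\mathbb P$. For a set $I$ of groups, let $D_{J,I}$ be the conditional expectation of $D_J$ given the columns that $J$ selects in $I$.

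Write $t=|I|/k$ and $\tau_t=1-t(1-\tau)$. Under $\mathbb Q_J$, the law of these columns is changed only through their normalized sum, which has the form $\sqrt t\,\bar y+\sqrt{\tau_t}\,G$ with $G\sim N(0,I_m/m)$. Therefore
$$\log D_{J,I}=\frac m2\Big(\|\sqrt t\,\bar y+\sqrt{\tau_t}\,G\|_2^2-\|G\|_2^2-\log\tau_t\Big).$$
The bracket has mean $t\|\bar y\|_2^2+\tau_t-1-\log\tau_t$. This is convex in $t$ and vanishes at $0$, so by (4.19) it is at most $t\ell+o(1)$. Also $mt\ell/2=|I|\log N+o(m)$.

Fix $\delta>0$. The bracket exceeds its mean by $\delta$ with probability $e^{-\Omega(m)}$, and there are only $2^k=e^{o(m)}$ sets $I$. Together with the first identity in (4.19), this shows that $\mathbb Q_J(\mathcal E_J)\to1$, where
$$\mathcal E_J=\Big\{\|y-\sqrt kX_J\|_2\le(R(\ell)+\delta)\sqrt K,\ \ D_{J,I}\le N^{|I|}e^{\delta m}\text{ for all }I\Big\}.$$

Let $Z=N^{-k}\sum_JD_J1_{\mathcal E_J}$, so that $\mathbb EZ\to1$. If $J$ and $J'$ agree exactly on $I$, conditioning on their common columns gives
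$$\mathbb E\big[D_JD_{J'}1_{\mathcal E_J\cap\mathcal E_{J'}}\big]\le\mathbb E\big[D_{J,I}^2\,1\{D_{J,I}\le N^{|I|}e^{\delta m}\}\big]\le N^{|I|}e^{\delta m}.$$
Such pairs form a fraction at most $N^{-|I|}$ of all pairs. Hence $\mathbb EZ^2\le2^ke^{\delta m}$, and eventually
$$\mathbb P(Y\le R(\ell)+\delta)\ge\mathbb P(Z>0)\ge e^{-2\delta m}.$$

The variable $Y$ is a $\sqrt{\ell/m}$-Lipschitz function of standard Gaussian variables. Gaussian concentration yields $\mathbb EY\le R(\ell)+\delta+2\sqrt{\delta\ell}$, and $Y-\mathbb EY\to0$ in probability. Since $\delta$ is arbitrary, the claim follows. Give the columns of a minimizing selection the coefficient $1$.

*Step 2: the tail.* Fix $T>\ell$. Divide the second part into $\lfloor(T-\ell)K\rfloor$ groups of size $e^{L+O(1)}$, and let $t_i=\ell+i/K$. At step $i=0,1,\dots$, choose from a fresh group the signed column having the largest inner product with the normalized residual. Call this inner product $\xi_i/\sqrt K$, and subtract $w(t_i)$ times the column from the residual.

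The asymptotics of Gaussian maxima give $\mathbb E|\xi_i-1|\to0$ uniformly in $i$. The residual norms $\rho_i\sqrt K$ satisfy
$$\rho_{i+1}^2=\rho_i^2+K^{-1}\big[(1+o(1))w(t_i)^2-2w(t_i)\xi_i\rho_i\big].$$
Compare this with (2.8). If $\rho_i\ge R(t_i)$, the difference $\rho_i^2-R(t_i)^2$ grows by at most $O(|\xi_i-1|+o(1))/K$. Otherwise its next value is at most $O(1/K)$. So the final residual has norm at most $(R(T)+o(1))\sqrt K$ in probability.

*Step 3: the remainder.* Represent this residual exactly on the third part, using Lemma 2.4(iii). The resulting null vector satisfies
$$\frac{\|h_{S^c}\|_r^r}K=\int_0^Tw^r+O(R(T)^r)+o(1),\qquad\frac{\|h_{S^c}\|_1}K=\int_0^Tw+O(R(T))+o(1).$$
Let $T\to\infty$ sufficiently slowly. □

**Proof of Theorem 3.2.** (a) By (3.13) and (3.14), $F_\alpha(x+h)>F_\alpha(x)$ whenever $h\ne0$ and $\|Ah\|_2\le c_0\|h\|_2$. So every feasible $z$ with $F_\alpha(z)\le F_\alpha(x)$ satisfies $\|z-x\|_2\le2\epsilon/c_0$. These $z$ form a nonempty compact set, so minimizers exist.

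(b) Let $K'=m/(2L)$. It suffices to argue along subsequences, so assume $K'/K\to\lambda\in(0,1)$. If $\alpha\ge K^{1-r}\Phi(1,0)$, then (3.17) shows that the problem is unbounded below whp. Assume the opposite inequality.

Take a violating pair $(u,q)$, which is necessarily nonzero. By Lemma 2.3, we may increase $q$ so that $(q/K,\|u\|_2/\sqrt K)=\mu(Q_v,R_v)$ and the pair still violates (3.14). The term containing $\Phi$ is then $P:=K\mu^rP_v$, and $P\ge\alpha q^r$.

Pass to a subsequence along which $v$ converges. Apply Theorem 3.1(b), with $K'$, to $u/(\mu\sqrt{K/K'})$. After rescaling, we obtain $h\in\ker A$ with $h_S=u$ and
$$\|h_{S^c}\|_r^r=(\lambda^{1-r/2}+o(1))P,\qquad q':=\|h_{S^c}\|_1=(\lambda^{1/2}+o(1))q.$$
The violation of (3.14) and the concavity of $t^r$ give, whp,
$$F_\alpha(x+h)-F_\alpha(x)<\|h_{S^c}\|_r^r-P+\alpha(q^r-q'^r)\le P\big(\lambda^{1-r/2}-\lambda^{r/2}+o(1)\big)<0.\qquad\square$$

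**Proof of Theorem 3.3.** By symmetry and scaling, assume that $x$ is the indicator of $S$. Then $F_\alpha(x)=(1-a)s$.

(a) By (2.9) and the concavity of $t^r$, each $v$ satisfies
$$\Phi(q,\rho)\ge\frac vrQ_v^{1-r}q^r+\frac{\theta_v}rR_v^{1-r}\rho^r=a_v\kappa_v^{r-1}q^r+(1-a_v)\kappa_v^{r/2-1}\rho^r,\tag{4.20}$$
with equality at $(Q_v,R_v)$. By Lemma 2.3, this shows that $\kappa(a_v)=\kappa_v$. Since $a_0=0$ and $a_{\bar v}=1$, every $a\in[0,1]$ equals some $a_v$.

At $v=v_1$ we have $Q_v=2R_v=2-r$ and $\theta_v=(2-r)(1-r)$. So (4.20) gives $\Phi(q,\rho)\ge q^r$. Thus $P_v\ge Q_v^r\ge R_v^r$ for all $v$, and $\kappa(a)\le1$.

For failure, take $K=\kappa s$ with $\kappa=(1-\eta/4)\kappa(a)$. The quotient in (3.15) exceeds $1$ for some $v<\bar v$. This says exactly that $u=-x$ and $q=\sqrt{Ks}\,Q_v/R_v$ violate (3.14). Since $m\le(2-\eta/2)KL$, Theorem 3.2(b) applies.

For success, we verify (3.14) with $K=\kappa(a)s$. Put
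$$\nu=s/K\ge1,\quad z=x+u,\quad Z=\|z\|_1/K,\quad Q=q/K,\quad\rho=\|u\|_2/\sqrt K.$$
We must show that
$$\Delta:=\|z\|_r^r/K+\Phi(Q,\rho)-a\nu^{1-r}(Z+Q)^r-(1-a)\nu\ge0.$$
Replacing $z$ by $|z|$ does not increase $\rho$, so assume $z\ge0$. The case $Q=\rho=0$ is trivial. By Lemma 2.3, we may therefore assume $(Q,\rho)=\mu(Q_{v'},R_{v'})$ for some $\mu$ and $v'$. In particular, $Q\ge\rho$.

*Case $\rho\ge1$.* Build a path with $R(0)^2=\nu$. Go through the positive entries of $z$ in decreasing order, spending time $1/K$ on each, with
$$w=z_i,\qquad(R^2)'=w^2-2w,\qquad\xi=1/R.$$
On this segment all increases of $R$ precede all decreases, and the final value is $\rho$. Hence $R\ge1$ and $\xi\le1$. Continue with the $v'$-extremal, with $w$ and $R$ multiplied by $\mu$. Lemma 2.2, with $\zeta=0$ and $T\to\infty$, gives
$$\|z\|_r^r/K+\Phi(Q,\rho)\ge\Phi(Z+Q,\sqrt\nu).$$
Now (4.20), with $a_v=a$, yields $\Delta\ge0$.

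*Case $\rho<1$.* By (4.20), $Q\ge\rho$ and concavity,
$$\Phi(Q,\rho)-a\nu^{1-r}(Z+Q)^r\ge\big[a\nu^{1-r}+(1-a)\nu^{1-r/2}\big]\rho^r-a\nu^{1-r}(Z+\rho)^r.$$
The bracket is at least $\Gamma:=a+(1-a)\sqrt\nu\ge1$. Concavity also gives $\nu^{1-r}(Z+\rho)^r\le\nu+r(Z-\nu+\rho)$. The inequality $t^r\ge(2-r)t-(1-r)t^2$ for $t\ge0$ gives
$$\|z\|_r^r/K\ge\nu+r(Z-\nu)-(1-r)\rho^2.$$
Finally, $Z-\nu\ge-\sqrt\nu\rho$ by Cauchy–Schwarz. Combining these bounds,
$$\Delta\ge\Gamma\rho^r-r\Gamma\rho-(1-r)\rho^2\ge0.$$

(b) At $v=0$,
$$(\kappa_0Q_0^2/R_0^2)^{1-r/2}=r(2-2r)^{1-r}\le r(2-r)<1,$$
whereas $R_{\bar v}=0$. By continuity, a root $v_*\in(0,\bar v)$ exists. The equality case of (4.20) gives
$$P_{v_*}=\kappa_*^{r-1}Q_{v_*}^r=\kappa_*^{r/2-1}R_{v_*}^r.\tag{4.21}$$
So the quotient in (3.15) equals $1$ at $(v_*,\kappa_*)$ for every $a$. Hence $\kappa(a)\ge\kappa_*$.

For small $v>0$ we have $\kappa_vQ_v^2<R_v^2$ and $a_v>0$. Therefore
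$$\kappa(0)^{r/2-1}R_v^r\le P_v<\kappa_v^{r/2-1}R_v^r,$$
which gives $\kappa_*\le\kappa_v<\kappa(0)$.

At $v=v_1$, substitute $1/4$ for $\kappa_v$ in the first equation of (3.16). The left side, divided by $r$, becomes
$$(2-r)^{2-r}\,4^{r-1}\,\frac{1+r}{2r}\ge\big(e^{3/2}/4\big)^{1-r}>1.$$
Here we used $(2-r)\log(2-r)\ge1-r$ and $\log\frac{1+r}{2r}\ge\frac{1-r}2$. Thus $\kappa_*\le\kappa_{v_1}<1/4$.

(c) Along a subsequence, $m/(2\kappa_*sL)\to\lambda\in(0,1)$. Apply Theorem 3.1(b) at $v_*$ to a multiple of $-x$, and use (4.21). We obtain $z$ with $Az=Ax$ and
$$\|z\|_r^r=(\lambda^{1-r/2}+o(1))s,\qquad\|z\|_1=(\lambda^{1/2}+o(1))s.$$
Simultaneously for all $0\le\alpha\le s^{1-r}$,
$$F_\alpha(z)-F_\alpha(x)\le\big(\lambda^{1-r/2}-\lambda^{r/2}+o(1)\big)s<0.$$
Since $\kappa_*\le\kappa(1)$, formula (3.17) shows that whp the problem is unbounded below for all $\alpha\ge s^{1-r}$. □

## 5 Conclusion

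For Gaussian measurements at sublinear sparsity, the subtracted term in (1.2) changes the leading-order threshold only when its weight reaches the order $s^{1-r}$. Theorem 3.2 gives the threshold criterion for every signal and weight. For flat signals, Theorem 3.3 evaluates it up to $\alpha=s^{1-r}$ and identifies a weight that is optimal among all $\alpha\ge0$. These results concern global minimizers, and the optimal weight requires knowledge of $s$. Whether an efficient algorithm can obtain the same saving remains open.

## References

[1] Huang, J., Zhang, F. A new sufficient condition for non-convex sparse recovery via weighted $\ell_r-\ell_1$ minimization.

[2] Zhou, Z., Yu, J. (2019). A new nonconvex sparse recovery method for compressive sensing. Front. Appl. Math. Stat., 5, 14.

[3] Zhou, Z. (2023). RIP analysis for the weighted $\ell_r-\ell_1$ minimization method. Signal Processing, 202.

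[4] Huang, J., Liu, X. (2022). The null space property of the weighted $\ell_r-\ell_1$ minimization. Optimization Online; journal version doi:10.1142/S0219691323500212.

[5] Huang, J., Zhang, F., Liu, X., Wang, J., Jia, J., Wang, R. (2025). Stable recovery of sparse signals with non-convex weighted $r$-norm minus 1-norm. J. Comput. Math., 43(1), 43–62.

[6] Tran, H., Webster, C. A class of null space conditions for sparse recovery via nonconvex, non-separable minimizations. arXiv:1710.07348.

[7] Donoho, D. L., Tanner, J. (2009). Counting faces of randomly projected polytopes when the projection radically lowers dimension. J. Amer. Math. Soc., 22, 1–53.

[8] Chartrand, R., Staneva, V. (2008). Restricted isometry properties and nonconvex compressive sensing. Inverse Problems, 24, 035020.

[9] Wang, M., Xu, W., Tang, A. On the performance of sparse recovery via $\ell_p$-minimization $(0\le p\le1)$. arXiv:1011.5936.

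[10] Stojnic, M. Lifting $\ell_q$-optimization thresholds. arXiv:1306.3976.

[11] Zheng, L., Maleki, A., Weng, H., Wang, X., Long, T. Does $\ell_p$-minimization outperform $\ell_1$-minimization? arXiv:1501.03704.

[12] Foucart, S., Pajor, A., Rauhut, H., Ullrich, T. (2010). The Gelfand widths of $\ell_p$-balls for $0<p\le1$. J. Complexity, 26, 629–640.

[13] Yu, L., Huang, N. Sparse recovery via $\ell_p^p/\ell_q^p$ ratio minimization: theory and algorithm. arXiv:2605.25397.

[14] Venkataramanan, R., Sarkar, T., Tatikonda, S. (2014). Lossy compression via sparse linear regression: computationally efficient encoding and decoding. IEEE Trans. Inf. Theory, 60(6).

[15] Venkataramanan, R., Joseph, A., Tatikonda, S. (2014). Lossy compression via sparse linear regression: performance under minimum-distance encoding. IEEE Trans. Inf. Theory, 60(6).

[16] Bovier, A., Kurkova, I. (2004). Derrida's generalized random energy models 2: models with continuous hierarchies. Ann. Inst. H. Poincaré Probab. Statist., 40, 481–495.

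[17] Frieze, A. M. (1990). On the independence number of random graphs. Discrete Math., 81, 171–175.

[18] Foucart, S., Rauhut, H. (2013). A Mathematical Introduction to Compressive Sensing. Birkhäuser.

[19] Saab, R., Yılmaz, Ö. Sparse recovery by non-convex optimization – instance optimality. arXiv:0809.0745.
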